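\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TSA}{\Theta_{\mathrm{SA}}}
\newcommand{\TSD}{\Theta_{\mathrm{SD}}}
\newcommand{\TWD}{\Theta_{\mathrm{WD}}}
\newcommand{\TCD}{\Theta_{\mathrm{CD}}}
\newcommand{\acd}{a_{\mathrm{cd}}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmax}{\bar\Delta}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}

\title{Sequential Learning beyond Weak Dominance:\\ All Maximal Learnable Classes}
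\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In unsupervised sensor selection (USS) a learner must find the best stopping point in a cascade of $K$ costly tests without ever seeing a true label. Weak dominance makes this possible, and it has been regarded as a condition that cannot be relaxed. We show that with three or more sensors it can be relaxed, and we determine all the maximal learnable classes: they correspond one-to-one to an explicit family of maps from output distributions to sensors. One of them, given by a condition we call \emph{conditional dominance}, contains every weakly dominant instance and an open set of further instances. It covers every output distribution, whereas weak dominance may cover a fraction that is doubly exponentially small in $K$. We give a polynomial time algorithm for this class. Its regret is $O(\log n)$ for almost every output distribution, and it keeps the known $\tilde O(n^{2/3})$ worst-case rate under weak dominance. With other tolerances it attains any prescribed rate $\omega(\log n)$ on every instance of the class, which is best possible. Finally, with three or more sensors, every maximal class containing the strongly dominant instances has linear minimax regret.
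\end{abstract}

\section{Introduction}
Screening and diagnostic systems often run their tests in a fixed order, from the cheapest to the most accurate. The operator decides how far down this cascade to go. If the true state of each case is eventually revealed, this is a bandit problem. If it is never revealed, the operator knows only the costs and the joint behavior of the test outputs. Hanawal, Szepesv\'ari and Saligrama \cite{HSS16} formalized the second situation as unsupervised sensor selection (USS).

Two instances can have the same output distribution and different optimal sensors, so learning requires an assumption. The main result of \cite{HSS16} is that \emph{weak dominance} (WD) suffices and is essentially maximal. WD asks that the extra cost of each sensor after the optimal one be at least the probability that the two disagree. The maximality theorem \cite[Theorem~2]{HSS16} is restricted to instances that have a unique optimal action and whose output distribution lies in the domain of a particular selection rule. It leaves open what can be learned elsewhere, and which other assumptions would serve. We answer both questions.

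After fixing the model in Sec.~\ref{sec:setup}, we characterize in Sec.~\ref{sec:learn} all learnable classes (Theorem~\ref{thm:learnable}) and all maximal learnable classes (Theorem~\ref{thm:maximal}), with neither restriction. We then introduce \emph{conditional dominance} (CD). Under WD the optimal sensor must itself rule out each of its successors. Under CD a successor may be ruled out by anything that the output distribution and the ordering of the sensors imply. Our main result (Theorem~\ref{thm:cd}) is that CD defines a maximal learnable class containing WD. If $K\ge3$ and the second and third sensors together cost less than one error, the two classes differ by a set with nonempty interior, and WD has continuum many maximal extensions.

Sec.~\ref{sec:regret} concerns regret over the maximal classes that contain the strongly dominant instances. A rate $f(n)$ is attainable on every instance of such a class exactly when $f(n)/\log n\to\infty$ (Theorem~\ref{thm:rate}). Yet for $K\ge 3$ none of these classes is uniformly learnable (Theorem~\ref{thm:uniform}), so the bounds must depend on the instance. In Sec.~\ref{sec:algo} we show that CD can be learned in polynomial time (Theorem~\ref{thm:algo}), although it is defined through a distribution on $2^K$ outcomes.

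\subsection{Related Work}
The model, strong and weak dominance, and the idea of studying learnability through sound selection maps come from \cite{HSS16}. Verma, Hanawal, Szepesv\'ari and Saligrama \cite{VHSS19} gave a UCB algorithm for a strict form of WD, with a logarithmic instance-dependent bound and a worst-case bound of order $(K\log n)^{1/3}n^{2/3}$. Thompson sampling \cite{VHH20} and contextual versions \cite{VHSS20} have since been analyzed, again under forms of WD. Our aim is to enlarge the class on which such guarantees hold.

Our results correct some earlier statements. Theorem~1 of \cite{VHSS19} asserts without restriction that WD is maximal, which Theorem~\ref{thm:cd} disproves. The restricted theorem of \cite{HSS16} is not affected. Proposition~1 of \cite{HSS16} asserts that a sound selection map suffices for learnability, but a regularity condition is needed (Proposition~\ref{prop:examples}). Finally, Theorem~3 of \cite{HSS16} claims linear minimax regret under WD, and Proposition~1 of \cite{VHSS19} claims that non-strict WD is not learnable. Both rest on two instances whose output distributions are $\eps$ apart. The gap in one of them is also $\eps$, so treating it as the other costs only $\eps n$. Theorem~\ref{thm:algo} shows that neither claim holds. Linear minimax regret does hold for the maximal extensions of WD when $K\ge3$.

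Topological criteria for consistent testing are due to Dembo and Peres \cite{DP94}, following an example of Cover \cite{Cov73}; see also \cite{GK17,BSGM26}. Theorem~\ref{thm:learnable} adapts their idea to regret, where several actions may be correct at once. The set of error rates compatible with the outputs is an identified set in the sense of Manski \cite{Man03}. Linear programs over unknown labelings were used by Balsubramani and Freund \cite{BF15} to combine classifiers. The lower bound in Theorem~\ref{thm:rate} uses the change of measure of Lai and Robbins \cite{LR85}.

\section{Background}
We write $[K]=\{1,\dots,K\}$, and $\subset$ allows equality. Distances are in the supremum norm, and $\Q$ is the simplex of probability distributions on $\{0,1\}^K$.

A subset of $\Q$ is $G_\delta$ if it is a countable intersection of relatively open sets. Open sets, closed sets and complements of countable sets are $G_\delta$. So are finite unions and finite intersections of $G_\delta$ sets. By Baire's theorem, two $G_\delta$ sets that are both dense in the same nonempty open set must intersect.

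We use two further standard facts. \emph{Hoffman's bound} \cite{Hof52} says that for every real matrix $A$ there is $H<\infty$ such that, for all $x$ and all $b$ for which $\{z:Az\le b\}$ is nonempty, the distance from $x$ to this set is at most $H\|(Ax-b)_+\|_\infty$. The \emph{Bretagnolle--Huber inequality} \cite[Theorem~14.2]{LS20} says that $P(E)+P'(E^c)\ge\frac12\exp(-\mathrm{KL}(P,P'))$ for all probability measures $P,P'$ and events $E$.

\section{Unsupervised Sensor Selection}\label{sec:setup}
There are $K\ge2$ sensors with known costs $c_1\ge0$ and $c_2,\dots,c_K>0$. Put $C_k=c_1+\dots+c_k$. An \emph{instance} $\theta$ is a distribution of $(Y,Y^1,\dots,Y^K)\in\{0,1\}^{K+1}$ whose error rates $\gamma_k=\PP(Y^k\ne Y)$ lie in
\[
\M=\{\gamma\in\R^K:\gamma_1\ge\dots\ge\gamma_K\}.
\]
The instances form a polytope $\TSA$. The \emph{output distribution} $q_\theta\in\Q$ is the law of $S=(Y^1,\dots,Y^K)$. We say that $\theta$ \emph{lies over} $q_\theta$.

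In round $t$ a fresh sample is drawn from $\theta$. The learner, possibly using randomization, picks an action $I_t\in[K]$ and sees only $Y^1_t,\dots,Y_t^{I_t}$. Action $k$ has expected loss $\ell_k=\ell_k(\gamma)=C_k+\gamma_k$ and gap $\Delta_k(\theta)=\ell_k-\min_j\ell_j$. It is \emph{optimal} if its gap is zero. All gaps are at most $\Dmax=1+C_K-C_1$. If $N_k(n)$ counts the plays of $k$ in $n$ rounds, the regret is
\[
\Reg_n(\theta)=\sum_{k}\Delta_k(\theta)\,\E N_k(n).
\]
For a fixed algorithm, $\E N_k(n)$ is a polynomial in $q_\theta$. In particular $\Reg_n$ is continuous in $\theta$.

\medskip\noindent
{\bf Learnability:} A class $\Theta\subset\TSA$ is \emph{learnable} if one algorithm has $\Reg_n(\theta)=o(n)$ for every $\theta\in\Theta$. It is \emph{maximal} if it is learnable and no strictly larger subset of $\TSA$ is learnable. It is \emph{uniformly learnable} if its minimax regret $\Reg_n^*(\Theta)=\inf\sup_{\theta\in\Theta}\Reg_n(\theta)$ is $o(n)$, the infimum being over algorithms.

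\medskip\noindent
{\bf Dominance:} The disagreement probabilities $d_{ij}=\PP(Y^i\ne Y^j)$ depend only on $q_\theta$, and
\begin{equation}\label{eq:dis}
|\gamma_i-\gamma_j|\le d_{ij}.
\end{equation}
The class $\TSD$ of \emph{strongly dominant} instances is defined by the requirement that, almost surely, $Y^i=Y$ implies $Y^j=Y$ for all $j>i$. The class $\TWD$ of \emph{weakly dominant} instances is defined by the requirement that some optimal action $i$ satisfies
\begin{equation}\label{eq:wd}
C_j-C_i\ge d_{ij}\qquad\text{for all }j>i.
\end{equation}
In \cite{HSS16}, $i$ must be the smallest optimal action. In \cite{VHSS19} it must be the largest, and the inequalities are strict. Both of those classes lie between $\TSD$ and our $\TWD$, so a class that strictly contains $\TWD$ improves on both.

\section{Which Classes are Maximal?}\label{sec:learn}
We begin with a criterion for learnability. A \emph{sound cover} for $\Theta$ is a list of $G_\delta$ sets $G_1,\dots,G_K$ with union $\Q$ such that $i$ is optimal in $\theta$ whenever $\theta\in\Theta$ and $q_\theta\in G_i$. The sets may overlap. Proofs not given in the text are in the Appendix.

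\begin{thm}\label{thm:learnable}
For any $\Theta\subset\TSA$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\Theta$ is learnable.
\item[(ii)] $\Theta$ has a sound cover.
\item[(iii)] For every positive $f$ with $f(n)/\log n\to\infty$, some algorithm has $\Reg_n(\theta)=O(f(n))$ for each $\theta\in\Theta$.
\end{enumerate}
\end{thm}

The constant in (iii) may depend on $\theta$. By (ii), the members of a learnable class that lie over the same $q$ share an optimal action. Over a single $q$, this is the only obstacle to enlarging the class.

\begin{cor}\label{cor:add}
Let $\Theta$ be learnable, and let $j$ be optimal in every member of $\Theta$ over $q$. Then $\Theta$ stays learnable when we add all instances over $q$ in which $j$ is optimal.
\end{cor}
\begin{proof}
Take a sound cover, add $q$ to $G_j$, and remove it from the other sets. The new sets are $G_\delta$ and form a sound cover for the larger class.
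\end{proof}

Next we describe what an output distribution $q$ says about the error rates. Writing $w(s)$ for $\PP(Y=1,S=s)$, the error vectors of all joint laws with output distribution $q$ form the polytope
\begin{equation}\label{eq:Z}
Z(q)=\Big\{\Big(\sum_s\big[q(s)s_k+w(s)(1-2s_k)\big]\Big)_{k\in[K]}:\ 0\le w(s)\le q(s)\text{ for all }s\Big\}.
\end{equation}
The error vectors of the instances over $q$ in which $i$ is optimal form the set
\[
O_i(q)=\{\gamma\in Z(q)\cap\M:\ \ell_i(\gamma)\le\ell_j(\gamma)\text{ for all }j\}.
\]

\begin{defi}[Candidate]
Action $i$ is a \emph{candidate} at $q$ if it is the only optimal action of some instance over $q$. The set of such $q$ is denoted by $U_i$.
\end{defi}

\begin{prop}\label{prop:cand}
\begin{enumerate}
\item[(a)] Action $i$ is a candidate at $q$ if and only if $O_i(q)\not\subset O_j(q)$ for all $j<i$. In particular $U_1=\Q$, and every $O_i(q)$ is contained in $O_j(q)$ for some candidate $j$.
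\item[(b)] Let $q_m\to q$ with $O_i(q_m)\neq\emptyset$ for all $m$. Every instance over $q$ in which $i$ is optimal is a limit of instances over $q_m$ in which $i$ is optimal.
\item[(c)] Each $U_i$ is convex and open in $\Q$.
\end{enumerate}
\end{prop}

A \emph{selector} is a map $a:\Q\to[K]$. It defines the class
\[
\Theta_a=\{\theta\in\TSA:\ a(q_\theta)\text{ is optimal in }\theta\},
\]
and it is \emph{sound} for $\Theta$ if $\Theta\subset\Theta_a$. Call $a$ \emph{admissible} if $a(q)$ is a candidate at $q$ for every $q$ and each level set $\{a=i\}$ is $G_\delta$.

\begin{thm}\label{thm:maximal}
The map $a\mapsto\Theta_a$ is a bijection from the admissible selectors onto the maximal learnable classes.
\end{thm}
\begin{proof}
Let $a$ be admissible. Its level sets are a sound cover, so $\Theta_a$ is learnable. Over each $q$, the class $\Theta_a$ contains an instance whose only optimal action is $a(q)$. Hence $\Theta_a$ determines $a$. Moreover, an instance over $q$ outside $\Theta_a$ shares no optimal action with that instance, so adding it destroys learnability. Thus $\Theta_a$ is maximal.

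Conversely, let $\Theta$ be maximal, with sound cover $(G_i)$. Fix $q$, choose $i$ with $q\in G_i$, and choose a candidate $j$ with $O_i(q)\subset O_j(q)$. By Corollary~\ref{cor:add} and maximality, $\Theta$ contains every instance over $q$ in which $j$ is optimal. One of these has no other optimal action, so $q$ lies in $G_j$ and in no other set of the cover. The $G_i$ are therefore the level sets of an admissible selector $a$. We have $\Theta\subset\Theta_a$, and maximality gives equality.
\end{proof}

The $G_\delta$ conditions cannot be dropped, and the existence of a maximal extension is not automatic.

\begin{prop}\label{prop:examples}
Let $c_2<1$. Some class has a sound selector but is not learnable. Some learnable class is contained in no maximal class.
\end{prop}

We now construct a maximal extension of $\TWD$. Table~\ref{tab:ex} shows what WD misses. The losses are $(0.45,0.40,0.65)$, so sensor 2 is optimal, and WD fails because $d_{23}=0.30>c_3$. But $d_{13}=0.45<C_3-C_1$, so by \eqref{eq:dis} sensor 3 is worse than sensor 1 whatever the labels are. WD fails here because of a sensor that the learner can discard.

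\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
$s$ & $000$ & $011$ & $010$ & $001$\\ \hline\hline
$q(s)$ & $0.40$ & $0.30$ & $0.15$ & $0.15$\\ \hline
$\PP(Y=1\mid S=s)$ & $0$ & $1$ & $1/2$ & $1/2$
\end{tabular}
\caption{\footnotesize An instance with costs $(0,1/4,1/4)$ that satisfies conditional dominance but not weak dominance.}
\label{tab:ex}
\end{table}

\begin{defi}[Conditional Dominance (CD)]
Sensor $j$ \emph{dominates sensor $i$ given $q$} if $O_i(q)\subset O_j(q)$. Set $h_K=K$ and, for $j=K-1,\dots,1$,
\[
h_j=\begin{cases} j&\text{if $j$ dominates $h_{j+1}$ given $q$},\\ h_{j+1}&\text{otherwise.}\end{cases}
\]
Put $\acd(q)=h_1$. An instance $\theta$ satisfies \emph{conditional dominance} if $\acd(q_\theta)$ is optimal in $\theta$. These instances form the class $\TCD$.
\end{defi}

For almost every $q$, the action $\acd(q)$ is simply the last sensor that is optimal in some instance over $q$ (Proposition~\ref{prop:margin}). On the remaining $q$, the backward sweep makes a choice that preserves uniform guarantees over $\TWD$.

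\begin{prop}\label{prop:sweep}
Suppose that $i$ dominates every $j>i$ given $q$. Then $O_i(q)\subset O_{\acd(q)}(q)$. If $i$ is also a candidate at $q$, then $\acd(q)=i$.
\end{prop}
\begin{proof}
The hypothesis gives $h_i=i$. The sets $O_{h_j}(q)$ grow as $j$ decreases, which proves the first claim. By Proposition~\ref{prop:cand}(a), a candidate is never replaced.
\end{proof}

The following family generalizes Table~\ref{tab:ex}. We use it again in Sec.~\ref{sec:regret}.

\begin{prop}\label{prop:square}
Let $3\le k\le K$ and $C_k-C_1<1$. There are $\eta>0$ and a continuous family $q_{x,y}\in\Q$, $(x,y)\in[-\eta,\eta]^2$, with these properties.
\begin{enumerate}
\item[(a)] $d_{12}>c_2$, $\ d_{2k}=C_k-C_2+y$, and $d_{1j}=C_k-C_1+x$ for all $j\ge k$.
\item[(b)] The set of candidates is $\{1,2,k\}$ if $x>0$ and $y>0$, and $\{1,2\}$ otherwise.
\item[(c)] Some instance over $q_{0,\eta}$ has optimal set $\{1,k\}$, and some instance over $q_{\eta,0}$ has optimal set $\{2,k\}$.
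\end{enumerate}
\end{prop}

\begin{thm}\label{thm:cd}
$\TCD$ is a maximal learnable class and contains $\TWD$. For $K=2$ the two are equal. If $K\ge3$ and $c_2+c_3<1$, then $\TCD\setminus\TWD$ contains a nonempty open subset of $\TSA$, and $\TWD$ is contained in continuum many maximal classes.
\end{thm}

The cost condition is mild: without it, no sensor after the second is ever a candidate.

\begin{proof}
No $j<\acd(q)$ dominates $\acd(q)$ given $q$, so $\acd(q)$ is a candidate by Proposition~\ref{prop:cand}(a). The set $\{q:O_i(q)\not\subset O_j(q)\}$ is the image under $\theta\mapsto q_\theta$ of a set defined by finitely many weak and strict linear inequalities. By Fourier--Motzkin elimination it is itself defined by such inequalities. The level sets of $\acd$ are finite Boolean combinations of these sets, hence $G_\delta$. By Theorem~\ref{thm:maximal}, $\TCD$ is maximal.

If $i$ satisfies \eqref{eq:wd}, then \eqref{eq:dis} gives $\ell_i\le\ell_j$ throughout $Z(q)$ for all $j>i$. So $i$ dominates every $j>i$, and Proposition~\ref{prop:sweep} gives $\TWD\subset\TCD$. For $K=2$, sensor 1 dominates sensor 2 exactly when $d_{12}\le c_2$ (take $Y=Y^2$ for necessity). So $i=\acd(q)$ always satisfies \eqref{eq:wd}, and the classes agree.

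Now let $K\ge 3$ and $c_2+c_3<1$, and consider the open set
\[
V=\{q\in U_2:\ d_{12}>c_2,\ \ d_{23}>c_3,\ \ d_{1j}<C_j-C_1\text{ for all }j\ge3\}.
\]
It contains the point $q_{-\eta,\eta}$ of Proposition~\ref{prop:square} with $k=3$. Over $V$ no action $j\ge3$ is optimal, and \eqref{eq:wd} fails for $i=1$ and for $i=2$. So no member of $\TWD$ lies over $V$. By Proposition~\ref{prop:sweep}, $\acd=2$ on $V$. The instances over $V$ whose only optimal action is 2 therefore form a nonempty open subset of $\TSA$ inside $\TCD\setminus\TWD$. Finally, changing $\acd$ to 1 on any closed ball contained in $V$ gives an admissible selector whose class contains $\TWD$. Different balls give different classes.
\end{proof}

Every $q\in\Q$ is the output distribution of a member of $\TCD$. For long cascades, very few need be the output distribution of a member of $\TWD$.

\begin{prop}\label{prop:volume}
Let $\eta>0$. Suppose that $c_k\le\frac12-\eta$ for all $k\ge2$ and $C_K-C_1\ge\frac12+\eta$. Then $\{q_\theta:\theta\in\TWD\}$ occupies at most a fraction $K\exp(-2\eta^2(2^K-1))$ of the volume of $\Q$.
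\end{prop}

\section{Regret over Maximal Classes}\label{sec:regret}
By Theorem~\ref{thm:learnable}, every learnable class admits regret arbitrarily close to logarithmic. For the maximal classes that contain $\TSD$, including $\TCD$, this is exactly what can be achieved.

\begin{thm}\label{thm:rate}
Let $c_2<1$, let $\Theta\supset\TSD$ be maximal, and let $f$ be positive. Some algorithm has $\Reg_n(\theta)=O(f(n))$ for each $\theta\in\Theta$ if and only if $f(n)/\log n\to\infty$.
\end{thm}

Worst-case regret is governed by the closure $\overline\Theta$ of the class.

\begin{prop}\label{prop:closure}
If $\overline\Theta$ has a sound selector, then $\overline\Theta$ is both learnable and uniformly learnable. Otherwise there is $\delta>0$ with $\Reg_n^*(\Theta)\ge\delta n$ for all $n$.
\end{prop}

One might hope that some of the many maximal extensions of $\TWD$ are uniformly learnable. The next result rules this out. The obstruction is that a closed class must pass from sensor $k$ to sensor 1 along one part of the boundary of $U_k$, and to sensor 2 along another. It then has no place to switch between 1 and 2.

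\begin{thm}\label{thm:uniform}
A maximal class that is uniformly learnable contains all instances in which sensor 1 is optimal, or all instances in which sensor 2 is optimal. If $K\ge3$ and $c_2+c_3<1$, then every maximal class $\Theta\supset\TSD$ has $\Reg_n^*(\Theta)=\Omega(n)$.
\end{thm}

So strong dominance has no weakest relaxation that retains uniform learnability.

\begin{cor}
Let $K\ge3$ and $c_2+c_3<1$. Every uniformly learnable class $\Theta\supset\TSD$ is strictly contained in another uniformly learnable class.
\end{cor}
\begin{proof}
By Proposition~\ref{prop:closure}, $\overline\Theta$ is learnable and uniformly learnable. By Theorem~\ref{thm:uniform} it is not maximal, so $\overline\Theta\cup\{\theta\}$ is learnable for some $\theta\notin\overline\Theta$. This class is closed and has a sound selector, so it is uniformly learnable.
\end{proof}

\section{Algorithm}\label{sec:algo}
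The learner behind Theorem~\ref{thm:learnable} estimates $q$ and need not be efficient. For $\TCD$ it is enough to estimate the polytope $Z(q)$, and this takes only logarithmically many samples in $K$. Put $L_t=\log(2Kt)$.

\begin{prop}\label{prop:conc}
Let $\hat q$ be the empirical distribution of $m$ independent samples from $q$, and let $t\ge1$. With probability at least $1-(2Kt)^{-8}$, the Hausdorff distance between $Z(\hat q)$ and $Z(q)$ is at most $4\sqrt{L_t/m}$.
\end{prop}

The algorithm first tries to certify the value of $\acd(q)$. For this purpose define
\begin{align*}
\mu_i(q)&=\max_{\gamma\in Z(q)}\ \min\Big\{\min_{j\ne i}\big(\ell_j(\gamma)-\ell_i(\gamma)\big),\ \min_{k<K}(\gamma_k-\gamma_{k+1})\Big\},\\
\xi(q)&=\max_{b\in[K]}\ \min\big\{\mu_b(q),\,-\mu_{b+1}(q),\dots,-\mu_K(q)\big\}.
\end{align*}
We call $\xi(q)$ the \emph{margin}.

\begin{prop}\label{prop:margin}
\begin{enumerate}
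\item[(a)] If $\mu_b(q)>0$ and $\mu_j(q)<0$ for all $j>b$, then $\acd(q)=b=\max\{i:O_i(q)\ne\emptyset\}$.
\item[(b)] $\xi(q)>0$ for Lebesgue almost every $q\in\Q$.
\item[(c)] $\xi(q_\theta)>0$ if $\theta$ has strictly decreasing error rates and a unique optimal action, and \eqref{eq:wd} holds strictly for that action.
\end{enumerate}
\end{prop}

When no certificate is available, the algorithm explores until it reaches a target accuracy $\eps$. It then runs the sweep of the definition of CD with a tolerance. The sweep uses
\begin{align*}
\hat O_i(\eps)&=\big\{\gamma\in\big(Z(\hat q)+[-\eps,\eps]^K\big)\cap\M:\ \ell_i(\gamma)\le\ell_j(\gamma)\text{ for all }j\big\},\\
\hat e_{ij}(\eps)&=\max\big\{\ell_j(\gamma)-\ell_i(\gamma):\ \gamma\in\hat O_i(\eps)\big\},\qquad\max\emptyset=-\infty.
\end{align*}
The inputs are two positive sequences such that
\begin{equation}\label{eq:tol}
\eps_t\text{ is nonincreasing},\qquad \tau_t\ge4\eps_t,\qquad\tau_t\to0,\qquad\tau_t/\eps_t\to\infty.
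\end{equation}

\begin{algorithm}[h]
\caption{USS under conditional dominance}\label{alg:cd}
\begin{algorithmic}[1]
\STATE Play action $K$ and store the output vector.
\FOR{$t=2,3,\dots$}
\STATE Let $\hat q$ be the empirical distribution of the $m$ stored vectors, and set $r\leftarrow4\sqrt{L_t/m}$.
\IF{some $b$ has $\mu_b(\hat q)>2r$ and $\mu_j(\hat q)<-2r$ for all $j>b$}
\STATE \emph{Certify:} play $b$.
\ELSIF{$r>\eps_t$}
\STATE \emph{Explore:} play $K$ and store the output vector.
\ELSE
\STATE Set $\Lambda\leftarrow\{K\}$. For $j=K-1,\dots,1$, add $j$ to $\Lambda$ if $\hat e_{ij}(\eps_t)\le\tau_t$ for every $i\in\Lambda$.
\STATE \emph{Sweep:} play $\min\Lambda$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\hat q$ has at most $m$ atoms, \eqref{eq:Z} expresses each $\mu_i(\hat q)$ and each $\hat e_{ij}(\eps_t)$ as a linear program with $O(m+K)$ variables and constraints. A round solves $O(K^2)$ such programs, so it takes time polynomial in $K$ and $t$.

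\begin{thm}\label{thm:algo}
Under \eqref{eq:tol}, Algorithm~\ref{alg:cd} has the following guarantees for all $n$.
\begin{enumerate}
\item[(a)] For every $\theta\in\TCD$ there is $T_\theta<\infty$, independent of $n$, such that
\[\Reg_n(\theta)\le\Dmax\big(2+16L_n/\eps_n^2+T_\theta\big).\]
\item[(b)] For every $\theta\in\TCD$ with margin $\xi=\xi(q_\theta)>0$,
\[\Reg_n(\theta)\le\Dmax\big(2+256L_n/\xi^2+|\{t:\eps_t\ge\xi/4\}|\big).\]
\item[(c)] For every $\theta\in\TWD$,
\[\Reg_n(\theta)\le\Dmax\big(2+16L_n/\eps_n^2\big)+\sum_{t\le n}\tau_t.\]
\end{enumerate}
\end{thm}

\begin{cor}
With $\eps_t=t^{-1/3}$ and $\tau_t=4L_t\eps_t$, the regret is $O(n^{2/3}\log n)$ on every instance of $\TCD$. It is at most
\[
\Dmax\Big(2+\frac{256\log(2Kn)}{\xi^2}+\frac{64}{\xi^3}\Big)
\]
on those with margin $\xi>0$, and at most $24\Dmax\, n^{2/3}\log(2Kn)$ uniformly over $\TWD$. Alternatively, for any positive $f$ with $f(n)/\log n\to\infty$, the inputs can be chosen so that the regret is $O(f(n))$ on every instance of $\TCD$.
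\end{cor}
\begin{proof}
For the first choice, substitute in Theorem~\ref{thm:algo} and use $\sum_{t\le n}\tau_t\le6L_nn^{2/3}$. For the second, take $\eps_t=\min\{1,(\inf_{n\ge t}f(n)/L_n)^{-1/2}\}$ and $\tau_t=4\sqrt{\eps_t}$ in part (a).
\end{proof}

By Theorem~\ref{thm:rate}, the last statement cannot be improved when $c_2<1$. By Theorem~\ref{thm:uniform}, the uniform bound cannot be extended from $\TWD$ to $\TCD$, or to any other maximal extension, when $K\ge3$ and $c_2+c_3<1$.

\section{Conclusions}
A maximal learnable class for USS amounts to a sufficiently regular choice of one candidate sensor for each output distribution. Weak dominance makes this choice on only part of the simplex once there are three sensors. Conditional dominance makes it everywhere, and can be learned in polynomial time at every rate that is attainable on the class. It is one of many maximal extensions, distinguished by choosing the most accurate candidate for almost every output distribution. Each maximal class is compatible with every output distribution, so unlabeled data cannot tell which one holds. That choice has to come from knowledge of the application.

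\section{Appendix}

\section*{Proof of Theorem~\ref{thm:learnable}}
\begin{proof}
(i)$\Rightarrow$(ii): Fix an algorithm that learns $\Theta$. The functions $p_{n,i}(q)=\E N_i(n)/n$ are continuous on $\Q$ and sum to one over $i$. Hence the sets
\[
G_i=\bigcap_{N\ge1}\bigcup_{n\ge N}\{q:\ p_{n,i}(q)>1/(2K)\}
\]
are $G_\delta$ and cover $\Q$. If $\theta\in\Theta$ and $q_\theta\in G_i$, then $\Reg_n(\theta)\ge n\Delta_i(\theta)/(2K)$ for infinitely many $n$. So $\Delta_i(\theta)=0$.

(ii)$\Rightarrow$(iii): Write $G_i=\bigcap_{l\ge0}V_{i,l}$ with open sets $\Q=V_{i,0}\supset V_{i,1}\supset\cdots$. Fix a deterministic set of exploration rounds, containing round 1, whose counting function satisfies $m(t)/\log t\to\infty$ and $m(t)=O(f(t))$. Play $K$ in those rounds. In any other round $t$, let $B_t\subset\Q$ be the closed ball of radius $r_t=\sqrt{\log t/m(t)}$ around the empirical distribution of the exploration samples. Play an action $i$ that maximizes the score $\max\{l\le t:B_t\subset V_{i,l}\}$.

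Let $\theta\in\Theta$ and $q=q_\theta$. Hoeffding's inequality gives
\begin{equation}\label{eq:ball}
\PP(q\notin B_t)\le2^{K+1}t^{-2}.
\end{equation}
For suboptimal $i$ we have $q\notin G_i$, so there is an $l$ with $q\notin V_{i,l}$ for all suboptimal $i$. Choose $j$ with $q\in G_j$. Since $r_t\to0$, for all large $t$ we have $t\ge l$ and the ball of radius $2r_t$ around $q$ lies in $V_{j,l}$. For such $t$, if $q\in B_t$, then $j$ scores at least $l$ and every suboptimal action scores less than $l$. Summing \eqref{eq:ball} gives $\Reg_n(\theta)\le\Dmax m(n)+O(1)$.

(iii)$\Rightarrow$(i): Take $f(n)=\sqrt n$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:cand}}
\begin{proof}
(a) Necessity is immediate. For sufficiency, note that $\gamma^0=(\frac12,\dots,\frac12)$ lies in $Z(q)\cap\M$, since $Y$ may be an independent fair coin. The losses $\ell_j(\gamma^0)$ increase strictly with $j$, so 1 is a candidate. For $i>1$, pick a point of $O_i(q)\setminus O_j(q)$ for each $j<i$, and let $\gamma$ be their average. Then $\gamma\in O_i(q)$ and $\ell_j(\gamma)>\ell_i(\gamma)$ for all $j<i$. For small $\delta>0$, action $i$ is the only optimal action at $(1-\delta)\gamma+\delta\gamma^0$. The last claim follows by repeatedly replacing a non-candidate $i$ with some $j<i$ such that $O_i(q)\subset O_j(q)$.

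(b) The instances over $q_m$ in which $i$ is optimal are the solutions of a feasible system of linear inequalities, and $q_m$ enters only its right-hand side. The given instance violates this system by at most $\|q-q_m\|_\infty$. Apply Hoffman's bound.

(c) Convexity follows by mixing instances. For openness, let $i$ be the only optimal action of an instance $\theta$ over $q$, and let $q_m\to q$. Some instance lies over each $q_m$. So the argument of (b), without the optimality constraints, gives instances $\theta_m\to\theta$ over $q_m$. For large $m$ their only optimal action is $i$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:examples}}
\begin{proof}
The open set $U_2$ is nonempty, as the instance $Y^1=0$, $Y=Y^2=\dots=Y^K=1$ shows. Let $D_1,D_2$ be disjoint countable dense subsets of $U_2$. Let $\Theta$ consist, for $i=1,2$, of the instances over $D_i$ whose only optimal action is $i$. The sets $G_1=\Q\setminus D_2$ and $G_2=\Q\setminus D_1$, with the other $G_i$ empty, form a sound cover. So $\Theta$ is learnable. If $\Theta\subset\Theta_a$ with $a$ admissible, then $\{a=1\}$ and $\{a=2\}$ are disjoint $G_\delta$ sets that are both dense in $U_2$. This contradicts Baire's theorem, so $\Theta$ has no maximal extension.

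Now let $a=2$ on $D_2$ and $a=1$ elsewhere. This selector is sound for $\Theta_a$. Each $a(q)$ is a candidate, so a sound cover for $\Theta_a$ would have to consist of the level sets of $a$. Baire's theorem rules this out in the same way.
\end{proof}

\section*{Proof of Proposition~\ref{prop:square}}
\begin{proof}
Put $u=c_2$, $v=C_k-C_2$ and $\eta=\min\{u,v,1-u-v\}/5$. Under $q_{x,y}$ let $Y^1=0$, $Y^2=\dots=Y^{k-1}$ and $Y^k=\dots=Y^K$. Let $(Y^2,Y^k)$ equal $(1,1)$, $(1,0)$ and $(0,1)$ with respective probabilities
\[
p_1=u+3\eta+x-y,\qquad p_2=3\eta,\qquad p_3=v-3\eta+y,
\]
and $(0,0)$ otherwise. These numbers are positive, $p_1>u$, and their sum is at most $u+v+4\eta<1$. We have $d_{12}=p_1+p_2$, $d_{2k}=p_2+p_3=v+y$ and $d_{1k}=p_1+p_3=u+v+x$. This proves (a).

A sensor that copies its predecessor is never optimal, so only $1$, $2$ and $k$ can be optimal. Let $Y$ equal $Y^2$ when $Y^2=Y^k$, and let it be an independent fair coin otherwise. Then $\gamma_2=\gamma_k$ and $\gamma_1-\gamma_2=p_1>u$, so 2 is a candidate.

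By \eqref{eq:dis}, every instance over $q_{x,y}$ has $\ell_1-\ell_k\le x$ and $\ell_2-\ell_k\le y$. Both hold with equality when $Y=Y^k$. This choice is an instance, because $\gamma_1=u+v+x\ge\gamma_2=v+y\ge\gamma_k=0$. Parts (b) and (c) follow.
\end{proof}

\section*{Proof of Proposition~\ref{prop:volume}}
\begin{proof}
Let $i$ be an optimal action satisfying \eqref{eq:wd}. If $i<K$, then $d_{i,i+1}\le\frac12-\eta$. If $i=K$, then $d_{1K}\ge\gamma_1-\gamma_K\ge C_K-C_1\ge\frac12+\eta$. Put $N=2^{K-1}$. For $q$ uniform on $\Q$ and $i\neq j$, the variable $d_{ij}$ is a sum of $N$ of the $2N$ coordinates of $q$. It is therefore distributed as the median of $2N-1$ independent uniform variables on $[0,1]$. By Hoeffding's inequality, each of the $K$ events above has probability at most $\exp(-2\eta^2(2N-1))$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
Sufficiency is part of Theorem~\ref{thm:learnable}. For necessity, let $0\le\delta<1-c_2$. Under $q_\delta$ let $Y^1=0$, and let $Y^2=\dots=Y^K$ be Bernoulli with mean $c_2+\delta$. By \eqref{eq:dis}, the only candidate at $q_0$ is 1. By Theorem~\ref{thm:maximal}, $\Theta$ contains the instance $\theta_0$ over $q_0$ in which $Y$ is an independent fair coin. There every action other than 1 has gap at least $c_2$. For $\delta>0$, the instance $\theta_\delta$ over $q_\delta$ with $Y=Y^2$ is in $\TSD\subset\Theta$. There action 1 has gap $\delta$.

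Suppose that $f(n)=O(\log n)$ along a subsequence, and that some algorithm has regret $O(f(n))$ on each member of $\Theta$. All limits below are along this subsequence. Fix $\delta>0$ and put $N=n-N_1(n)$. By Markov's inequality,
\[
\PP_{\theta_0}(N\ge n/2)+\PP_{\theta_\delta}(N<n/2)\le\frac{2\Reg_n(\theta_0)}{c_2n}+\frac{2\Reg_n(\theta_\delta)}{\delta n}=O\Big(\frac{\log n}{n}\Big).
\]
Action 1 reveals nothing. By the chain rule, the divergence between the two laws of the history is $\kappa_\delta\,\E_{\theta_0}N$, where $\kappa_\delta$ is the divergence between Bernoulli laws with means $c_2$ and $c_2+\delta$. The Bretagnolle--Huber inequality gives $\kappa_\delta\,\E_{\theta_0}N\ge(1-o(1))\log n$. Hence $\liminf\Reg_n(\theta_0)/\log n\ge c_2/\kappa_\delta$. Letting $\delta\to0$ contradicts $\Reg_n(\theta_0)=O(\log n)$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:closure}}
\begin{proof}
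Suppose that $\overline\Theta$ has no sound selector. Then there are $\theta_1,\dots,\theta_K\in\overline\Theta$ over a common $q$ with $\delta'=\min_i\Delta_i(\theta_i)>0$. The numbers $\E N_i(n)$ are the same in all of them, so $\sum_i\Reg_n(\theta_i)\ge\delta'n$ for every algorithm. By continuity of $\Reg_n$, its supremum over $\Theta$ is at least $\delta'n/K$.

Now suppose that $\overline\Theta$ has a sound selector. With $\sup\emptyset=0$, define
\[
\omega(r)=\sup_{q\in\Q}\ \min_{i}\ \sup\{\Delta_i(\theta):\theta\in\overline\Theta,\ \|q_\theta-q\|_\infty\le r\}.
\]
We claim that $\omega(r)\to0$ as $r\to0$. Otherwise there are $\delta>0$, points $q_m$ and instances $\theta_{m,i}\in\overline\Theta$ with $\Delta_i(\theta_{m,i})\ge\delta$ and $\|q_{\theta_{m,i}}-q_m\|_\infty\to0$ for every $i$. Passing to a convergent subsequence gives members of $\overline\Theta$ over a common $q$ that share no optimal action, a contradiction.

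Play $K$ when $t$ is a perfect square. In other rounds form $B_t$ as in the proof of Theorem~\ref{thm:learnable}, and play an action that minimizes the largest gap among members of $\overline\Theta$ over $B_t$. By \eqref{eq:ball}, uniformly over $\overline\Theta$, the regret is at most
\[
\Dmax\sqrt n+\sum_{t\le n}\big(\omega(r_t)+\Dmax\,2^{K+1}t^{-2}\big)=o(n).\qedhere
\]
\end{proof}

\section*{Proof of Theorem~\ref{thm:uniform}}
\begin{proof}
Let $a$ be admissible with $\Theta_a$ uniformly learnable. By Proposition~\ref{prop:closure} the closure of $\Theta_a$ is learnable, so by maximality $\Theta_a$ is closed. Proposition~\ref{prop:cand}(b) then gives the following rule.
\begin{quote}
$(*)$ If $q_m\to q$ and $a(q_m)=i$ for all $m$, then $O_i(q)\subset O_{a(q)}(q)$. In particular, if $q\in U_i$ then $a(q)=i$.
\end{quote}

\emph{Step 1: one point lies in every nonempty $U_i$.} Let $\bar k=\max\{k:C_k-C_1<1\}$. For $i>\bar k$ we always have $\ell_i\ge\ell_1$, so $U_i=\emptyset$. Choose $\delta>0$ with $(1+\delta)(C_{\bar k}-C_1)\le1$. Let $s^{(k)}$ be the vector with zeros before position $k$ and ones from position $k$ on. Let $q^\circ$ give mass $(1+\delta)c_k$ to $s^{(k)}$ for $2\le k\le\bar k$, and the remaining mass to the zero vector.

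Fix $i\le\bar k$. Let $Y$ be 0 on the zero vector, 1 on $s^{(k)}$ for $k\le i$, and a fair coin on $s^{(k)}$ for $k>i$. Then $\gamma_{k-1}-\gamma_k$ equals $(1+\delta)c_k$ for $2\le k\le i$ and $0$ for $k>i$. So $i$ is the only optimal action, and $q^\circ\in U_i$. For $i=\bar k$ this instance has $Y=Y^K$ and is strongly dominant.

\emph{Step 2: if $k=a(q^\circ)$, then $a=k$ on $U_k$.} Let $q\in U_k$ and $q^\lambda=(1-\lambda)q^\circ+\lambda q$ for $\lambda\in[0,1]$. This segment lies in $U_k$. By $(*)$, the set $J=\{\lambda:a(q^\lambda)=k\}$ is closed, and it contains 0. Let $\lambda$ be the largest number with $[0,\lambda]\subset J$. If $\lambda<1$, there are $i\ne k$ and $\lambda_m\downarrow\lambda$ with $a(q^{\lambda_m})=i$. Both $q^{\lambda_m}$ and $q^\circ$ lie in $U_i$, so by convexity $q^\lambda\in U_i$. Now $(*)$ gives $a(q^\lambda)=i$, a contradiction. Hence $\lambda=1$ and $a(q)=k$.

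\emph{Step 3: $k\le2$.} Suppose that $k\ge3$. Since $k\le\bar k$, Proposition~\ref{prop:square} applies. By Step 2, $a(q_{x,y})=k$ when $x,y>0$. The rest of the square,
\[
F=\{(x,y)\in[-\eta,\eta]^2:\ \min(x,y)\le0\},
\]
is connected, and there the candidates are 1 and 2. By $(*)$, the two subsets of $F$ on which $a(q_{x,y})$ equals 1 and 2 are closed. So $a(q_{x,y})$ is constant on $F$. On the other hand, $q_{0,\eta}$ and $q_{\eta,0}$ are limits of points where $a=k$. By $(*)$ and Proposition~\ref{prop:square}(c), $a(q_{0,\eta})\in\{1,k\}$ and $a(q_{\eta,0})\in\{2,k\}$. These values are therefore 1 and 2, a contradiction.

\emph{Step 4: conclusion.} By Steps 2 and 3, there is $k\in\{1,2\}$ such that $\Theta_a$ contains every instance whose only optimal action is $k$, and such instances exist. Any instance in which $k$ is optimal is a limit of mixtures with one of them. So it lies in the closed set $\Theta_a$, which proves the first claim.

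If $K\ge3$, $c_2+c_3<1$ and $\Theta_a\supset\TSD$, then the strongly dominant instance of Step 1 forces $a(q^\circ)=\bar k\ge3$. This contradicts Step 3. So no maximal class containing $\TSD$ is uniformly learnable, and Proposition~\ref{prop:closure} gives the linear lower bound.
\end{proof}

\section*{Proof of Proposition~\ref{prop:conc}}
\begin{proof}
Let $\sigma=(1-2Y^k)_{k\in[K]}\in\{-1,1\}^K$. Maximizing over each $w(s)$ in \eqref{eq:Z} gives
\[
\max_{\gamma\in Z(q)}\ip{\lambda,\gamma}=\frac12\sum_k\lambda_k+\frac12\,\E_q|\ip{\lambda,\sigma}|.
\]
The Hausdorff distance between compact convex sets is the largest difference of their support functions on the dual unit ball. Here it equals
\[
W=\frac12\sup_{\|\lambda\|_1\le1}\Big|\E_{\hat q}|\ip{\lambda,\sigma}|-\E_q|\ip{\lambda,\sigma}|\Big|.
\]
Let $\sigma_1,\dots,\sigma_m$ be the samples and $\zeta_1,\dots,\zeta_m$ independent uniform signs. Symmetrization and the contraction inequality for the 1-Lipschitz map $|\cdot|$ \cite[Lemma~6.3 and Theorem~4.12]{LT91} each cost a factor of 2, so
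\[
\E W\le\E\sup_{\|\lambda\|_1\le1}\Big|\frac1m\sum_{l}\zeta_l|\ip{\lambda,\sigma_l}|\Big|
\le2\,\E\Big\|\frac1m\sum_l\zeta_l\sigma_l\Big\|_\infty\le2\sqrt{\frac{2\log(2K)}m}\le3\sqrt{\frac{L_t}m}.
\]
The third inequality is the usual bound for the maximum of $2K$ sub-Gaussian variables. Changing one sample changes $W$ by at most $1/(2m)$. The bounded differences inequality \cite{McD89} gives $\PP(W>\E W+z)\le e^{-8mz^2}$. Take $z=\sqrt{L_t/m}$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:margin}}
\begin{proof}
By definition, $\mu_i(q)\ge0$ exactly when $O_i(q)\neq\emptyset$, and $\mu_i(q)>0$ implies that $i$ is a candidate. Part (a) now follows from Proposition~\ref{prop:sweep}.

(b) We show that each $\mu_i$ vanishes only on a null set. If $C_i-C_1\ge1$, then $\mu_i(q)\ge0$ forces $d_{1i}=1$, which defines a null set. Suppose that $C_i-C_1<1$. For small $\delta>0$ there is $\gamma\in[0,1]^K$ with $\gamma_{k-1}-\gamma_k=c_k+\delta$ for $2\le k\le i$ and $\gamma_{k-1}-\gamma_k=\delta$ for $k>i$. It is the error vector of an instance with $Y=0$, so $\mu_i$ is positive somewhere. Also $\mu_i$ is concave, because its objective is concave and $\{(q,\gamma):\gamma\in Z(q)\}$ is convex. The zeros of $\mu_i$ therefore lie on the boundary of the convex set $\{\mu_i>0\}$, which is null. Finally, $\mu_1\ge0$ everywhere. So if no $\mu_i(q)$ vanishes, the largest $b$ with $\mu_b(q)>0$ exists and shows that $\xi(q)>0$.

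(c) Let $i$ be the optimal action. The true error vector shows that $\mu_i(q_\theta)>0$. For $j>i$, \eqref{eq:dis} gives $\mu_j(q_\theta)\le d_{ij}-(C_j-C_i)<0$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:algo}}
\begin{proof}
Fix $\theta\in\TCD$ and put $q=q_\theta$. The decision to store a vector is made before it is seen, so the stored vectors may be taken as an initial segment of an i.i.d.\ sequence with law $q$. Call round $t\ge2$ \emph{good} if $Z(\hat q)$ and $Z(q)$ are within Hausdorff distance $r$. By Proposition~\ref{prop:conc} and a union bound over $m\le t$, the expected number of other rounds $t\ge2$ is at most $\sum_tt(2Kt)^{-8}<1$. Together with round 1, they contribute at most $2\Dmax$ to the regret.

The objective defining $\mu_i$ is 2-Lipschitz in $\gamma$, so in a good round
\begin{equation}\label{eq:mu}
|\mu_i(\hat q)-\mu_i(q)|\le2r\qquad\text{for all }i.
\end{equation}
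By Proposition~\ref{prop:margin}(a), a good round that certifies plays $\acd(q)$, which is optimal. A round $2\le t\le n$ explores only if $m<16L_t/\eps_t^2\le16L_n/\eps_n^2$. Each such round increases $m$, so there are at most $16L_n/\eps_n^2$ of them.

It remains to treat good rounds that sweep. In such a round $r\le\eps_t$. Writing $\hat O_i=\hat O_i(\eps_t)$ and $\hat e_{ij}=\hat e_{ij}(\eps_t)$, we get
\begin{equation}\label{eq:sandwich}
O_i(q)\subset\hat O_i\subset Z(q)+[-2\eps_t,2\eps_t]^K.
\end{equation}

(a) We claim that there is a deterministic $T_\theta$ such that, in every good round $t>T_\theta$ that sweeps, and for all $i,j$,
\begin{equation}\label{eq:test}
\hat e_{ij}\le\tau_t\quad\Longleftrightarrow\quad O_i(q)\subset O_j(q).
\end{equation}
Let $P_i$ be the closed polyhedron of all $\gamma\in\M$ for which $i$ is optimal. Then $O_i(q)=Z(q)\cap P_i$ and $\hat O_i\subset P_i$.

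If $O_i(q)=\emptyset$, the compact set $Z(q)$ is at positive distance from $P_i$. By \eqref{eq:sandwich}, $\hat O_i$ is empty for large $t$, and both sides of \eqref{eq:test} hold.

Otherwise let $e_{ij}$ be the maximum of $\ell_j-\ell_i$ over $O_i(q)$. Then $O_i(q)\subset O_j(q)$ exactly when $e_{ij}=0$, and $e_{ij}>0$ otherwise. Apply Hoffman's bound to a system of inequalities for $Z(q)$ together with those for $P_i$. By \eqref{eq:sandwich}, every point of $\hat O_i$ is within $H\eps_t$ of $O_i(q)$, for a constant $H$ that does not depend on $t$ or on the data. Thus
\[
e_{ij}\le\hat e_{ij}\le e_{ij}+2H\eps_t.
\]
Since $\tau_t\to0$ and $\tau_t/\eps_t\to\infty$, \eqref{eq:test} holds for large $t$. There are finitely many pairs $(i,j)$, so the claim follows.

Under \eqref{eq:test}, the sets $O_i(q)$ with $i\in\Lambda$ are nested, and the one added last is the largest. So $j$ is added exactly when it dominates the current $\min\Lambda$ given $q$. The sweep therefore plays $\acd(q)$, which proves (a).

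(b) By \eqref{eq:mu}, a good round with $4r<\xi$ certifies. A good round $t\le n$ that explores thus has $m\le256L_n/\xi^2$, and there are at most $256L_n/\xi^2$ such rounds. A good round that sweeps has $\xi\le4r\le4\eps_t$. This proves (b).

(c) Let $\theta\in\TWD$, and let $i$ be an optimal action satisfying \eqref{eq:wd}. Consider a good round that sweeps. For $j>i$ and $\gamma\in\hat O_j$, \eqref{eq:dis} and \eqref{eq:sandwich} give
\[
\ell_i(\gamma)-\ell_j(\gamma)\le d_{ij}+4\eps_t-(C_j-C_i)\le\tau_t.
\]
Hence $\hat e_{ji}\le\tau_t$ for all $j>i$, and $i$ belongs to $\Lambda$. Every $j$ added after $i$ has $\hat e_{ij}\le\tau_t$. The true error vector lies in $O_i(q)\subset\hat O_i$, so such a $j$ has $\Delta_j(\theta)\le\tau_t$. The round therefore contributes at most $\tau_t$ to the regret, which proves (c).
\end{proof}

\end{document}
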